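# TREE DEPTH BY VERTEX DELETION: A SHORT PROOF OF EXACT UNMASKING FOR FERROMAGNETIC ISING MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A masked sampler saves rounds by drawing several coordinates independently at once, at the risk of changing their joint law. A recent theorem shows that, for a ferromagnetic Ising model with arbitrary fields, exact sampling takes precisely as many rounds as the tree depth of the interaction graph. The substantive step is to show that spins joined by an unrevealed path are dependent. Earlier arguments obtain this from the Fortuin–Kasteleyn–Ginibre (FKG) inequality and its refinements, or from a series expansion in two copies of the model. We obtain it by deleting one vertex and taking one derivative, which expresses the covariance through covariances of a smaller ferromagnet. Induction on the first sampling round then handles fixed and adaptive schedules together. The resulting proof covers the full theorem in about a page and quotes no correlation inequality, information-theoretic identity, or theorem about tree depth. As by-products, we give an explicit covariance bound and extend the Ising lower bound to randomized planners.

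## 1 INTRODUCTION

Masked generative models fill in a sample over several rounds. In each round they choose a block of unrevealed coordinates and draw these independently from their one-coordinate conditionals. Any dependence inside the block is lost, so the dependence structure of the target limits how few rounds an exact sampler can use.

Anonymous (2026, Theorem 2) determines this limit for ferromagnetic Ising models. The shortest exact fixed schedule has length equal to the tree depth of the graph, and no trajectory of an exact deterministic adaptive planner is shorter. That theorem also covers balanced signed models and, more generally, all full-support laws whose conditional dependences match the residual components of a graph.

The main task is to prove that two spins in one component have nonzero covariance, whatever the fields. Flipping a spin $u$ from $-1$ to $+1$ raises the fields of its neighbors in the graph with $u$ deleted. The response of another spin $v$ to those fields is a sum of covariances in the smaller graph. By induction none of these is negative, and the one belonging to the next vertex on a path to $v$ is positive.

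This paper contributes the following:

1. **Strict dependence from one derivative.** A single induction gives both the sign of the covariance and its strictness.
2. **One lower bound for fixed and adaptive schedules.** Conditioning on the first block replaces the Kullback–Leibler (KL) decomposition and the separate analysis of adaptive histories.
3. **Two by-products.** The same lemma yields an explicit path bound and shows that randomization cannot beat tree depth on these Ising targets. The main proof uses neither result.

Section 2 reviews earlier proofs, Section 3 fixes the model, Section 4 states the results, and Section 5 concludes. Appendix A contains the entire proof of the main theorem, and Appendix B proves the by-products.

## 2 RELATED WORK

**Exact schedules and tree depth.** Bansal et al. (2026) sample Markov chains exactly by bisection, and Wen et al. (2026) prove lower bounds for deterministic adaptive rules on several families. Tsui et al. (2026, Theorem 1) identify the shortest zero-cost schedule with tree depth (Nešetřil & Ossona de Mendez, 2012), taking dependence along unrevealed paths as a hypothesis. Anonymous (2026) verifies that hypothesis for Ising models. That paper treats fixed schedules through a KL decomposition and adaptive planners through a lemma on cylinder events. The correspondence between exact schedules and elimination forests used below comes from these last two papers.

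**Strict dependence through FKG.** Anonymous (2026) conditions on all spins outside a shortest path and computes a transfer-matrix determinant. Removing the conditioning takes the law of total covariance and two applications of the FKG inequality (Fortuin et al., 1971). Other routes pass through faithfulness of totally positive laws (Fallat et al., 2017), a triangle inequality for covariances (van den Berg & Gandolfi, 1995), or the equality cases of FKG (Chan & Pak, 2026). Each needs a general theorem about log-supermodular measures.

**Strict dependence through duplicate variables.** The most elementary earlier route we know is the method of Percus (1975); see also Lebowitz (1974). One takes two copies of the model, changes to sum and difference variables, and expands the weight in a power series. A parity argument makes every term nonnegative, and a path supplies a positive term. Goel (2019, Section 3) carries this out for spins with a common neighbor and remarks on the extension to longer paths.

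**Freezing one spin.** Our ingredients are classical. Induction on sites, with differentiation in a frozen spin, appears in a standard proof of FKG (Glimm & Jaffe, 1987, Section 4.4). Equation 5 below is the identity (3.1) of Adhikari et al. (2021), who iterate a stochastic expansion of it to bound spin-glass correlations from above. The characterization of balanced signed graphs is due to Harary (1953).

**What remains to simplify.** The FKG routes control all increasing functions, and the duplicate-variable route controls all monomials in the difference variables. Both then need a further step for strictness. Our observation is that the strict two-spin statement already serves as its own induction hypothesis. It needs no larger class of observables, second copy, or expansion. We know of no earlier source for this argument, although its ingredients are familiar to specialists.

## 3 UNMASKING AND RESIDUAL COMPONENTS

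### 3.1 Planners and Exactness

Let $G=(V,E)$ be a finite simple graph, and let $X=(X_v)_{v\in V}$ have a full-support law $\mu$ on a finite product space. A *boundary* $(S,x_S)$ consists of a set $S\subseteq V$ and values on it. Its *residual graph* is $G-S$.

A *deterministic planner* starts from $S=\emptyset$. In each round it selects a nonempty block $B\subseteq V\setminus S$ as a function of the boundary. It draws the coordinates $i\in B$ independently from $\mu(X_i\in\cdot\mid x_S)$ and adds $B$ to $S$, stopping when $S=V$. Drawn values never change.

The planner is *exact* if its output law $\nu$ equals $\mu$. A *trajectory* is the sequence of blocks in one run. A *fixed schedule* $\Pi$ is a planner whose $|\Pi|$ blocks do not depend on the drawn values.

### 3.2 Residual Faithfulness and Elimination Forests

**Definition 1** (Residual faithfulness; Anonymous, 2026)**.** *The pair $(\mu,G)$ is* boundary-wise residual-faithful *if both of the following hold.*

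- **(F)** *Given any boundary $(S,x_S)$, the conditional law is a product over the components of $G-S$.*
- **(D)** *Given any boundary $(S,x_S)$, any two distinct coordinates in one component of $G-S$ are dependent.*

Each condition ranges over all boundaries, so each passes from $(\mu,G)$ to $(\mu(\cdot\mid x_B),G-B)$. We call a block *legal* in a graph if it meets every component at most once.

An *elimination forest* of $G$ is a rooted forest on $V$ such that each edge of $G$ joins a vertex to one of its ancestors. Its first *layer* consists of the roots, its second of their children, and so on. Its *height* is the number of layers. The *tree depth* $\mathrm{td}(G)$ is the least such height, and is $0$ when $V=\emptyset$.

### 3.3 Ising Models

An Ising model on $G$ has real fields $h_v$, nonzero edge couplings $J_{uv}$, and law

$$\mu(x)\propto\exp\Big(\sum_{v\in V}h_vx_v+\sum_{\{u,v\}\in E}J_{uv}x_ux_v\Big),\qquad x\in\{-1,+1\}^V. \tag{1}$$

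Write $w\sim u$ for adjacency, and put $J_{uw}=0$ on non-edges. The model is *ferromagnetic* if $J_{uv}>0$ on all edges. It is *gauge-ferromagnetic* if some signs $\sigma_v\in\{-1,+1\}$ give $\sigma_u\sigma_vJ_{uv}>0$ on all edges.

Substituting $x_S$ into equation 1 leaves an Ising model on $G-S$ with the same couplings and with fields $h_w+\sum_{u\in S}J_{uw}x_u$. Its weight is a product over components. Thus every Ising model satisfies (F).

## 4 TREE DEPTH BY VERTEX DELETION

Theorems 1 and 2 are the results with the same numbers in Anonymous (2026).

### 4.1 The Component Criterion

**Theorem 1** (Component criterion)**.** *In a ferromagnetic Ising model, the spins of a block $B\subseteq V\setminus S$ are mutually independent given $X_S=x_S$ exactly when $B$ is legal in $G-S$.*

**Proof sketch.** Move the frozen value of one spin continuously from $-1$ to $+1$. The mean of any other spin in its component has a derivative that is positive by induction on the number of vertices. Appendix A.1 gives the proof.

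### 4.2 The Exact Round Count

**Theorem 2** (Tree-depth characterization)**.** *Let $\mu$ be a full-support law on a finite product space indexed by the vertices of $G$.*

*(a) Under (F), the layers of any elimination forest of $G$ form an exact fixed schedule.*

*(b) Under (F) and (D), every trajectory of every exact deterministic planner has at least $\mathrm{td}(G)$ rounds. Consequently,*

$$\boxed{\min_{\Pi\ \mathrm{exact}}|\Pi|=\mathrm{td}(G).} \tag{2}$$

*(c) Ferromagnetic and gauge-ferromagnetic Ising models satisfy (F) and (D). An Ising model is gauge-ferromagnetic exactly when it is balanced, meaning that the product of the couplings around each cycle is positive.*

**Proof sketch.** The roots of an elimination forest form a legal block, and deleting them leaves an elimination forest. Conversely, the first block of an exact planner must be legal, so deleting it lowers tree depth by at most one. Both bounds follow by induction, and a change of signs reduces (c) to Theorem 1. Appendix A.2 gives the proof.

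### 4.3 An Explicit Path Bound

Keeping one term of the derivative at each step makes the dependence quantitative. Put $b_i:=|h_i|+\sum_{w\sim i}J_{iw}$.

**Corollary 1** (Path bound)**.** *In a ferromagnetic Ising model, every boundary $(S,x_S)$ and every path $v_0,\dots,v_\ell$ in $G-S$ satisfy*

$$\mathrm{Cov}(X_{v_0},X_{v_\ell}\mid X_S=x_S)\ \ge\ \prod_{j=1}^{\ell}J_{v_{j-1}v_j}\prod_{j=0}^{\ell}\operatorname{sech}^2 b_{v_j}. \tag{3}$$

The proof is in Appendix B.1. Since $\operatorname{sech}^2b\ge e^{-2b}$ and $J\ge(1-e^{-4J})/4$, equation 3 implies the uniform covariance estimate behind the KL bound of Anonymous (2026, Corollary 4).

### 4.4 Randomized Planners

A *randomized planner* is a mixture of deterministic planners, selected by a seed independent of the coordinate draws. Errors from different seeds could cancel, and randomization does help in other settings (Li et al., 2026; Wen et al., 2026, Remark 6). For ferromagnets, Anonymous (2026, Appendix C.6) checks by linear programming that it saves no round on 60 instances with at most five vertices. The conclusion holds for all graphs and parameters.

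**Theorem 3** (No cancellation between planners)**.** *For a ferromagnetic or gauge-ferromagnetic Ising target, a mixture of deterministic planners is exact only if every planner of positive weight is exact. Hence every positive-probability trajectory of an exact randomized planner has at least $\mathrm{td}(G)$ rounds.*

**Proof sketch.** Among outputs reached through an illegal block, take one with the most $+1$ spins. No planner in the mixture gives it too much probability, and at least one gives it too little. Appendix B.2 gives the proof.

## 5 CONCLUSION

The tree-depth characterization follows from vertex deletion. Deleting one spin proves strict dependence, and deleting the first block proves both round bounds. The covariance lemma also gives explicit constants and rules out any saving from randomization in exact sampling of ferromagnets.

## AI USE STATEMENT

An AI system developed the proofs and wrote this paper. The proofs have not been formally verified.

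# A PROOF OF THE MAIN THEOREM

This appendix uses only Section 3.

## A.1 Strict Dependence

**Lemma 1** (Positive covariance)**.** *In a ferromagnetic Ising model with arbitrary fields, $\mathrm{Cov}(X_u,X_v)>0$ whenever $u$ and $v$ lie in the same component.*

*Proof.* Induct on $|V|$, for all ferromagnetic models at once. If $u=v$, the covariance is a variance and is positive by full support. This covers $|V|=1$.

Let $u\ne v$. For $s\in[-1,1]$, let $\mu_s$ be the model on $G-u$ with unchanged couplings and fields $h_w+sJ_{uw}$. Then $\mu_{\pm1}$ is the conditional law given $X_u=\pm1$. With $W:=\sum_{w\sim u}J_{uw}X_w$, the mean of $X_v$ under $\mu_s$ is $m(s)=\mathbb E_{\mu_0}[X_ve^{sW}]/\mathbb E_{\mu_0}[e^{sW}]$. The quotient rule gives

$$m'(s)=\sum_{w\sim u}J_{uw}\,\mathrm{Cov}_{\mu_s}(X_w,X_v). \tag{4}$$

If $w$ and $v$ lie in different components of $G-u$, the term for $w$ is zero by (F). Otherwise it is positive by induction. The latter case occurs for the vertex following $u$ on a path to $v$. Hence $m(1)>m(-1)$. Writing $p:=\mu(X_u=1)\in(0,1)$ and conditioning on $X_u$, we obtain

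$$\mathrm{Cov}(X_u,X_v)=2p(1-p)\big(m(1)-m(-1)\big)>0. \tag{5}$$

This completes the induction. ∎

*Proof of Theorem 1.* A legal block has independent spins by (F). Every conditional law is a ferromagnetic Ising model on its residual graph, so Lemma 1 gives (D). An illegal block therefore contains a dependent pair. ∎

## A.2 Exact Round Complexity

*Proof of Theorem 2.* We prove (a) and (b) by induction on $|V|$. Both are trivial for $V=\emptyset$.

**(a)** Let $R$ be the set of roots of an elimination forest $F$. No edge of $G$ joins different trees of $F$, so $R$ is legal. By (F), the first round draws $X_R$ from its true law. The remaining layers are those of $F-R$, an elimination forest of $G-R$. By induction they sample $\mu(\cdot\mid x_R)$ exactly for every $x_R$.

**(b)** Let $B$ be the first block of an exact deterministic planner. This block is not random and its values never change, so its coordinates are independent under $\nu=\mu$. By (D), $B$ is legal.

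Given any $x_B$, the remaining rounds form a deterministic planner for the target $\mu(\cdot\mid x_B)$ on $G-B$. Its output law is $\nu(\cdot\mid x_B)=\mu(\cdot\mid x_B)$, so it is exact. By induction, every trajectory of the original planner has at least $1+\mathrm{td}(G-B)$ rounds.

Now take a minimum-height elimination forest of $G-B$. For each component $C$ of $G$, restrict its ancestor order to $C\setminus B$, and place the single vertex of $B\cap C$, if there is one, above all of $C\setminus B$. Together these form an elimination forest of $G$ with at most one more layer. Thus $1+\mathrm{td}(G-B)\ge\mathrm{td}(G)$. Fixed schedules are deterministic planners, so this bound and (a) give equation 2.

**(c)** Section 3.3 and the proof of Theorem 1 give (F) and (D) for ferromagnets. In a gauge-ferromagnetic model, the spins $\sigma_vX_v$ form a ferromagnet with fields $\sigma_vh_v$ and couplings $\sigma_u\sigma_vJ_{uv}$. Relabeling the values of individual coordinates preserves (F) and (D).

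Finally, replacing $J_{uv}$ by $\sigma_u\sigma_vJ_{uv}$ leaves every cycle product unchanged, so gauge-ferromagnetic models are balanced. Conversely, in a balanced model, choose the signs outward from the roots of a spanning forest so that all forest couplings become positive. Any other edge closes a cycle with forest edges. That cycle has positive product, so this edge's coupling becomes positive too. ∎

# B PROOFS OF THE BY-PRODUCTS

## B.1 The Path Bound

*Proof of Corollary 1.* By the triangle inequality, neither conditioning nor passing to $\mu_s$ increases any $b_i$. We may therefore take $S=\emptyset$ and induct on $\ell$ over all ferromagnetic models. Put $u=v_0$ and $v=v_\ell$.

Given all other spins, $X_u$ has variance $\operatorname{sech}^2(h_u+\sum_wJ_{uw}x_w)\ge\operatorname{sech}^2b_u$. A variance is at least the mean conditional variance, so $\mathrm{Var}(X_u)\ge\operatorname{sech}^2b_u$. This proves the case $\ell=0$.

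For $\ell\ge1$, apply the mean value theorem to equation 5 and use $\mathrm{Var}(X_u)=4p(1-p)$. All terms of equation 4 are nonnegative, so for some $s\in(-1,1)$,

$$\mathrm{Cov}(X_u,X_v)=\mathrm{Var}(X_u)\,m'(s)\ \ge\ \operatorname{sech}^2(b_u)\,J_{uv_1}\,\mathrm{Cov}_{\mu_s}(X_{v_1},X_v).$$

The induction hypothesis for $\mu_s$ and the path $v_1,\dots,v_\ell$ finishes the proof. ∎

## B.2 Mixtures of Planners

*Proof of Theorem 3.* After a change of signs, assume that $\mu$ is ferromagnetic. There are finitely many deterministic planners, and we discard those of weight zero.

A deterministic planner $A$ can output $x$ along only one trajectory $B_1,\dots,B_r$, found by feeding it the values of $x$. With $S_t:=B_1\cup\dots\cup B_{t-1}$, the chain rule gives the standard factorization

$$\frac{\nu_A(x)}{\mu(x)}=\prod_{t=1}^r\rho_t,\qquad \rho_t:=\frac{\prod_{i\in B_t}\mu(x_i\mid x_{S_t})}{\mu(x_{B_t}\mid x_{S_t})}. \tag{6}$$

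If $B_t$ is legal in $G-S_t$, then $\rho_t=1$ by (F).

If $B_t$ is illegal and $x$ is $+1$ throughout $B_t$, then $\rho_t<1$. Indeed, by Lemma 1 and (F), revealing an additional $+1$ at any boundary never lowers the probability that another spin is $+1$. It strictly raises that probability when the two spins share a residual component. Expand the denominator of $\rho_t$ by the chain rule, starting with two vertices from one component. Each factor is at least its counterpart in the numerator, and the second is strictly larger.

Call $x$ *bad* if some planner in the mixture uses an illegal block on its way to $x$. If no configuration is bad, equation 6 shows that every planner is exact. Otherwise, choose a bad $x$ with the largest number of $+1$ spins.

Suppose a planner uses an illegal block $B_t$ on its way to $x$. Its first $t$ blocks depend only on $x_{S_t}$, so the configuration equal to $x$ on $S_t$ and to $+1$ elsewhere is also bad. By maximality, that configuration is $x$. In particular, $x$ is $+1$ throughout $B_t$, and $\rho_t<1$.

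Equation 6 now gives $\nu_A(x)\le\mu(x)$ for every planner in the mixture, with strict inequality for at least one. The mixture is therefore not exact. This proves the first assertion, and Theorem 2(b), applied to each planner, proves the second. ∎
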